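# Minimax Utility of Differentially Private Data Synthesis with Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

PrivBayes generates differentially private (DP) synthetic data from the noisy marginals of a Bayesian network. For $n$ records, $d$ Boolean attributes and degree $k$, Li, Wang and Cheng (2023) showed that privacy adds at most $\widetilde O((2^kd)^2/(n\epsilon))$ to the error of a model trained on synthetic data and tested on real data. In this paper, we study how far this bound can be improved. Suppose that the records are independent and that each cell of the marginals has probability at least $2^{-k-2}$. Every $\epsilon$-DP generator has constant error when $n\epsilon\ll 2^kd$. From a polylogarithmic factor above this threshold, the minimax error is $\widetilde\Theta(n^{-1/2}+\sqrt{2^kd}/(n\epsilon))$. The best post-processing of the PrivBayes marginals has privacy term $\widetilde\Theta(2^{k/2}d/(n\epsilon))$, attained by a closed-form correction. PrivBayes itself is biased and needs order $d^{5/4}$ records. If cells may be as small as the noise, no post-processing improves the factor $d^2$.

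## 1 Introduction

Synthetic data is often released to train models for tasks that the curator does not know. Its quality is then measured by the train-on-synthetic, test-on-real error (Esteban et al., 2017), which we call the *utility error*.

Li, Wang and Cheng (2023), henceforth LWC, analyzed this error for PrivBayes (Zhang et al., 2017). Their Theorem 4.4 bounds it through the total variation (TV) distance, with privacy term
$$\frac{2^{2k}d^2(k+1)}{n\epsilon}\log\frac{2d}{\delta}$$
at confidence $1-\delta$. Their lower bound concerns only the TV distance. They suggest better post-processing as a way to gain a factor $d$ in accuracy.

The TV distance controls even a task chosen after seeing the noise. For a task that is unknown but fixed, the errors at different vertices of the network can cancel. We quantify this cancellation and its limits.

**Our contributions.** First, we prove lower bounds on the utility error for all $\epsilon$-DP generators and for all post-processings of the PrivBayes marginals. Second, we match both up to logarithmic factors when no cell is small. The upper bounds cover every bounded loss through its Rademacher complexity. Third, we find the rate of PrivBayes itself.

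The table omits the sampling term $n^{-1/2}$ and truncation at a constant. Its middle column assumes $n\epsilon\gtrsim 2^kd\log^2(nd)$.

| Generator | All cells at least $2^{-k-2}$ | Small cells allowed |
|---|---|---|
| PrivBayes, fixed $k$ | $\widetilde\Theta\big(\frac d{n\epsilon}+\frac{d^{5/2}}{(n\epsilon)^2}\big)$ | $\Omega\big(\frac{d^2}{n\epsilon}\big)$ |
| Best post-processing | $\widetilde\Theta\big(\frac{2^{k/2}d}{n\epsilon}\big)$ | $\Omega\big(\frac{2^kd^2}{n\epsilon}\big)$ |
| Best $\epsilon$-DP generator | $\widetilde\Theta\big(\frac{\sqrt{2^kd}}{n\epsilon}\big)$ | $\Omega\big(\frac{2^kd}{n\epsilon}\big)$ |

### 1.1 Related Works and Comparisons

Private learning of product distributions in TV distance is well understood (Kamath et al., 2019). For Bayesian networks, private hypothesis selection (Bun et al., 2019) over a grid gives TV error $\widetilde O(\sqrt{2^kd/n}+2^kd/(n\epsilon))$. The first term is necessary even without privacy (Canonne et al., 2017). Our minimax utility rate is smaller by $\sqrt{2^kd}$ in both terms. Xu et al. (2023) also study utility without closeness of distributions, and Zhou et al. (2024) treat linear models trained on marginal-preserving data.

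The closest work is on private sampling. Raskhodnikova et al. (2021) showed that, under approximate DP, one sample from a product distribution with biases bounded away from 0 and 1 costs $\widetilde O(\sqrt d/\epsilon)$ records. Unrestricted biases make the cost linear in $d$. The insight that unbiased noise is cheap while small probabilities are expensive is theirs, and Theorem 5.2(i) is an analogue of their lower bound. See also Ghazi et al. (2023) and Cheu and Nayak (2024). A guarantee for one sample controls the mean of the synthetic distribution, while utility also depends on its fluctuations. Running their sampler on disjoint batches yields about $n\epsilon/\sqrt d$ records. The effective sample size for the noise in Theorem 4.2 is the square of this, under pure DP and for arbitrary graphs.

We use several known tools. The Laplace debiasing identity is from Calmon et al. (2025). Robust scores in the exponential mechanism appear in Hopkins et al. (2023). Generating a process from stacks of independent variables is classical for Markov chains (Billingsley, 1961). Our lower bounds use packing (Hardt and Talwar, 2010), a comparison lemma of Karwa and Vadhan (2018), and the pointer network of Canonne et al. (2017).

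## 2 Differential Privacy

A randomized algorithm is $\epsilon$-DP if replacing one record changes the probability of every event by at most a factor $e^\epsilon$. Adding independent $\mathrm{Lap}(b)$ noise to a statistic of $L^1$ sensitivity $\Delta$ is $(\Delta/b)$-DP (Dwork et al., 2006). If one record changes a score $F_D$ by at most $\Delta$, sampling with density proportional to $e^{-F_D/\beta}$ is $(2\Delta/\beta)$-DP (McSherry and Talwar, 2007).

Throughout, $0<\epsilon\le1$, $n\ge2$, and
$$\eta=(nd)^{-5},\qquad \Lambda=\log(1/\eta).$$
The letters $C$ and $c$ denote sufficiently large and sufficiently small positive constants, universal unless stated otherwise. We write $Pf$ for the mean of $f$ under $P$. The empirical distribution of $m$ independent draws from $P$ is $P^{(m)}$, and $[y]_L$ is $y$ clipped to $[-L,L]$.

## 3 Data Synthesis Algorithms

### 3.1 Bayesian Networks

The graph $G$ is public. Vertex $i$ has parents $\Pi_i\subset\{1,\dots,i-1\}$ with $|\Pi_i|\le k$. A *context* is a pair $a=(i,\pi)$ with $\pi\in\{0,1\}^{\Pi_i}$. Let $A$ be the set of contexts, and put $a_i(x)=(i,x_{\Pi_i})$. A *table* $\theta\in[0,1]^A$ defines
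$$P_\theta(x)=\prod_{i=1}^d\theta_{a_i(x)}^{x_i}(1-\theta_{a_i(x)})^{1-x_i}.$$
Coupling the vertices in order, and Pinsker's inequality with the chain rule, give respectively
$$\mathrm{TV}(P_\theta,P_{\theta'})\le\sum_a|\theta_a-\theta'_a|,\qquad 
\mathrm{TV}(P_\theta,P_{\theta'})^2\le\frac d2\max_a\frac{(\theta_a-\theta'_a)^2}{\theta'_a(1-\theta'_a)}.\tag{1}$$

Write $P(a)=P(x_{\Pi_i}=\pi)$. The value of $x_i$ splits this event into two *cells*.

**Assumption 3.1.** The dataset $D=(x^1,\dots,x^n)$ consists of independent draws from some $P=P_\theta$ under which every cell has probability at least $\gamma$.

This implies $|A|\le d/\gamma$. Let $N_{a0},N_{a1}$ be the cell counts and $N_a$ their sum. Put $\bar\theta_a=N_{a1}/N_a$, with $0/0=1/2$, and $\bar P=P_{\bar\theta}$.

LWC assume instead that the empirical distribution factorizes exactly. With all cells positive, that forces $n\ge2^d$, so we mainly use the sampling model. Theorems 4.1 and 5.2 also contain statements in their model.

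### 3.2 Noise Addition and Post-processing

PrivBayes adds independent $\mathrm{Lap}(b)$ noise to all cell counts. Replacing a record changes at most two counts per vertex, so $b=2d/\epsilon$ gives $\epsilon$-DP. A *post-processing* is any randomized map from these noisy counts to a distribution $Q$ on $\{0,1\}^d$.

We consider two post-processings of the form $Q=P_{\hat\theta}$. Let $u_0,u_1$ be the noisy counts of context $a$, and $s=u_0+u_1$.

*Normalization.* This is the rule analyzed by LWC: $\hat\theta_a=(u_1)_+/((u_0)_++(u_1)_+)$.

*Debiasing.* Let $\hat\theta_a$ be the following number, clipped to $[0,1]$:
$$h(u_0,u_1)=\frac12+\frac{u_1-u_0}{2s}\left(1-\frac{4b^2}{s^2}+\frac{24b^4}{s^4}\right).\tag{2}$$

### 3.3 A Clipped Exponential Mechanism

For a table $\vartheta$, let $\phi(x,\vartheta)\in\mathbb R^A$ have entry $x_i-\vartheta_{a_i(x)}$ at $a_i(x)$ for each $i$, and zeros elsewhere. Put $L=20\sqrt{d\Lambda}$, $\beta=4L/\epsilon$ and
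$$F_D(\vartheta)=\max_{v\in[-1,1]^A}\Big\{\sum_{j=1}^n\big[\langle v,\phi(x^j,\vartheta)\rangle\big]_L-\frac\beta2\|v\|_2^2\Big\}.\tag{3}$$
Draw $\hat\theta\in[0,1]^A$ with density proportional to $e^{-F_D/\beta}$, and release $Q=P_{\hat\theta}$. One record changes $F_D$ by at most $2L$, so this generator is $\epsilon$-DP on all datasets.

## 4 Utility Errors

A *task* is a family of losses $\ell_w:\{0,1\}^d\to[-1,1]$, continuous in a parameter $w$ from a compact set. It is unknown to the generator and does not depend on its output. With $w_Q$ a minimizer of $Q\ell_w$, the utility error is
$$U=P\ell_{w_Q}-\min_wP\ell_w\le2\|Q-P\|_\ell,\qquad \|\mu\|_\ell:=\sup_w|\mu\ell_w|.\tag{4}$$
For independent fair signs $\sigma_j$, define the Rademacher complexity
$$\mathcal R_m=\max_{y^1,\dots,y^m}\mathbb E\sup_w\Big|\frac1m\sum_{j=1}^m\sigma_j\ell_w(y^j)\Big|.$$
Symmetrization gives $\mathbb E\|P^{(m)}-P\|_\ell\le2\mathcal R_m$ for every $P$.

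We use no regularization. Training on $\hat n$ draws from $Q$ and testing on $D$, as in LWC, adds at most $4\mathcal R_{\hat n}+4\mathcal R_n$ to our upper bounds, by (4).

**Theorem 4.1.** *Let Assumption 3.1 hold, with $b\ge1$ and $n\gamma\ge Cb\Lambda^2$. For every task and every integer $1\le m\le c\gamma n^2/(b\Lambda)^2$, debiased PrivBayes satisfies*
$$\mathbb EU\le4\mathcal R_{\lfloor n/2\rfloor}+4\mathcal R_m+Cn^{-2}.\tag{5}$$
*If instead $P$ is the empirical distribution of a fixed dataset, factorizes over $G$ and has all cells at least $\gamma$, then (5) holds without its first term.*

**Theorem 4.2.** *Let Assumption 3.1 hold, with $n\gamma\epsilon\ge Cd\Lambda^2$. The clipped exponential mechanism satisfies (5) for every task and every integer $1\le m\le c\gamma n^2\epsilon^2/(d\Lambda^3)$.*

*Proof.* See Appendices A and B. ∎

**Discussion.** When $n\gamma\epsilon^2\ge Cd\Lambda^3$, Theorem 4.2 gives $\mathbb EU\le8\mathcal R_{\lfloor n/2\rfloor}+Cn^{-2}$. Up to constants, this is the usual guarantee for training on the real data.

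Theorem 4.1 applies to any noise scale. By advanced composition (Dwork et al., 2010), $b=C\sqrt{d\log(1/\delta)}/\epsilon$ gives $(\epsilon,\delta)$-DP for $\delta\le1/2$. The theorem then needs only $\widetilde O(\sqrt d/(\gamma\epsilon))$ records.

To compare rates, we use *linear tasks*: $\ell_w(x)=wg(x)$ with $w\in[-1,1]$ and $|g|\le1$. They satisfy the assumptions of LWC and have $\mathcal R_m\le m^{-1/2}$. For a given generator, let $\mathfrak U_{k,\gamma}$ be the supremum of $\mathbb EU$ over graphs of degree at most $k$, distributions satisfying Assumption 3.1, and linear tasks.

**Theorem 4.3.** *Fix $k\ge1$ and $\gamma\le1/8$, and let $d\ge C$. PrivBayes with normalization satisfies*
$$\mathfrak U_{k,\gamma}\ge c\min\Big\{1,\ \frac1{\sqrt n}+\frac d{n\epsilon}+\frac{d^{5/2}}{(n\epsilon)^2}\Big\}.$$
*If $n\epsilon\ge C_\gamma d\Lambda^2$, it also satisfies*
$$\mathfrak U_{k,\gamma}\le C_\gamma\Big(\frac1{\sqrt n}+\frac{d\Lambda}{n\epsilon}+\frac{d^{5/2}}{(n\epsilon)^2}\Big).$$

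*Proof.* See Appendix D. ∎

Thus, for fixed $\epsilon$ and $\gamma$ and growing $d$, normalization is consistent exactly when $n/d^{5/4}\to\infty$. Applying (2) to the same noisy counts reduces the requirement to order $d\log^2d$.

## 5 Lower Bounds

In this section, $d\ge C$ and $1\le k\le d/2$. A generator may output any distribution, including the empirical distribution of a finite synthetic dataset.

**Theorem 5.1.** *Let $\gamma\le2^{-k-2}$.*

*(i) Every $\epsilon$-DP generator has $\mathfrak U_{k,\gamma}\ge c\min\{1,\ n^{-1/2}+\sqrt{2^kd}/(n\epsilon)\}$. If $n\epsilon\le2^kd/256$, it has $\mathfrak U_{k,\gamma}\ge c$.*

*(ii) Every post-processing has $\mathfrak U_{k,\gamma}\ge c\min\{1,\ n^{-1/2}+2^{k/2}d/(n\epsilon)\}$.*

**Theorem 5.2.** *Let $\gamma\le2^{-10}\min\{2^{-k},d/(n\epsilon)\}$.*

*(i) Every $\epsilon$-DP generator has $\mathfrak U_{k,\gamma}\ge c\min\{1,2^kd/(n\epsilon)\}$.*

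*(ii) Every post-processing has $\mathfrak U_{k,\gamma}\ge c\min\{1,2^kd^2/(n\epsilon)\}$.*

*(iii) With no condition on the cells, for every post-processing on the directed path there are a fixed dataset and a linear task with $\mathbb EU\ge c\min\{1,d^2/(n\epsilon)\}$. Here $P$ is the empirical distribution, and it factorizes exactly.*

*Proof.* See Appendix C. ∎

Combining Theorem 5.1 with Theorems 4.1 and 4.2 gives the minimax rates.

**Corollary 5.3.** *Let $\gamma=2^{-k-2}$ and $n\epsilon\ge C2^kd\Lambda^2$. Up to a factor $O(\Lambda^{3/2})$, the smallest value of $\mathfrak U_{k,\gamma}$ is*
$$\frac1{\sqrt n}+\frac{\sqrt{2^kd}}{n\epsilon}\quad\text{over }\epsilon\text{-DP generators},\qquad 
\frac1{\sqrt n}+\frac{2^{k/2}d}{n\epsilon}\quad\text{over post-processings}.$$

**Discussion and comparison.** The optimal coefficient $\sqrt{2^kd}$ is the fourth root of the coefficient $(2^kd)^2$ in LWC. A condition on the cells is necessary for this gain. By Theorem 5.2(iii), the factor $d^2$ of LWC is optimal for post-processing under their own assumptions. Since $U\le4\,\mathrm{TV}(Q,P)$, this also holds for their TV bound.

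The change between the two regimes can be abrupt. Take $k=\epsilon=1$ and $n=d^2$. Debiasing has error $O(d^{-1/2})$ when $\gamma\ge C\Lambda^2/d$, whereas every post-processing has constant error when $\gamma\le c/d$.

## 6 Proof Sketch for the Technical Results

The upper bounds represent a random network as a conditional expectation of the empirical distribution of a real sample. Jensen's inequality then applies to every task.

**Lemma 6.1.** *Let $(Y_{a,l})_{a\in A,\,l\ge1}$ be independent bits with means $\theta_a$. Let a table $\vartheta$ and integers $M_a\ge0$ be measurable with respect to a $\sigma$-field $\mathcal G$. Suppose that, given $\mathcal G$, the strings $(Y_{a,l})_{l\le M_a}$ are independent across $a$, and each bit of string $a$ has mean $\vartheta_a$. Then, for all $m\ge1$, all numbers $\mu_a$ and every convex function $\Phi$ from distributions to $[0,2]$,*
$$\mathbb E\Phi(P_\vartheta)\le\mathbb E\Phi(P_\theta^{(m)})+2\sum_a\Big(\Pr[M_a<\mu_a]+\Pr[\mathrm{Bin}(m,P_\theta(a))>\mu_a]\Big).$$

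*Proof.* Regard $(Y_{a,l})_l$ as a stack. Fill an $m\times d$ array column by column, from top to bottom. Entry $y^j_i$ is the next unused bit of stack $a_i(y^j)$. The rows are independent draws from $P_\theta$, and the number of bits taken from stack $a$ is $\mathrm{Bin}(m,P_\theta(a))$.

Fill a second array by the same rule, after replacing each $Y_{a,l}$ with $l>M_a$ by a fresh bit of mean $\vartheta_a$. The arrays agree unless the first takes more than $M_a$ bits from some stack $a$. The sum in the statement bounds this probability.

Condition on $\mathcal G$. In the second array, the first $i-1$ columns determine which stack position supplies entry $(j,i)$. They are independent of the stacks of vertex $i$. Given those columns, the entry therefore has mean $\vartheta_{a_i(y^j)}$. So each row has conditional law $P_\vartheta$, and $P_\vartheta$ is the conditional mean of the array's empirical distribution. Apply Jensen's inequality. ∎

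We apply this lemma to the sampling error and then to the noise. The second application needs independent and nearly unbiased table entries. Formula (2) supplies them for PrivBayes. The next result supplies them under pure DP with noise of order $\sqrt{d\Lambda}/\epsilon$ on each count, in place of $d/\epsilon$.

**Proposition 6.2.** *Let $H(t)=\max_{|v|\le1}(vt-v^2/2)$, and let $Z_a$ be independent with density proportional to $e^{-H}$. Under the hypotheses of Theorem 4.2, with probability at least $1-Cn^{-2}$ over $D$, the conditional law of $\hat\theta$ is within TV distance $Cn^{-2}$ of the law of $(\bar\theta_a+\beta Z_a/N_a)_{a\in A}$.*

The lower bounds use two arguments. For large cells, packing shows that many cells are misestimated, and a random signed sum detects this. For small cells, the generator cannot find the points that carry most of the mass of a known set, and nonnegativity prevents its errors from cancelling.

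## 7 Discussions and Future Topics

For a known graph with cells of order $2^{-k}$, we have determined the minimax utility error and the limit of post-processing up to logarithmic factors. Our bounds need not match when $\gamma\ll2^{-k}$. Debiasing takes constant time per context, but we do not know how to sample efficiently from the mechanism (3). Private selection of the graph is also left for future work.

## References

- Billingsley (1961). Statistical methods in Markov chains. *Ann. Math. Statist.*
- Bun, Kamath, Steinke, Wu (2019). Private hypothesis selection. arXiv:1905.13229.
- Calmon, Du, Dwork, Finley, Franguridi (2025). Debiasing functions of private statistics in postprocessing. arXiv:2502.13314.
- Canonne, Diakonikolas, Kane, Stewart (2017). Testing Bayesian networks. arXiv:1612.03156.
- Cheu, Nayak (2024). Differentially private multi-sampling from distributions. arXiv:2412.10512.
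- Dwork, McSherry, Nissim, Smith (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- Dwork, Rothblum, Vadhan (2010). Boosting and differential privacy. *FOCS*.
- Esteban, Hyland, Rätsch (2017). Real-valued (medical) time series generation with recurrent conditional GANs. arXiv:1706.02633.
- Ghazi, Hu, Kumar, Manurangsi (2023). On differentially private sampling from Gaussian and product distributions. arXiv:2306.12549.
- Hardt, Talwar (2010). On the geometry of differential privacy. *STOC*.
- Hopkins, Kamath, Majid, Narayanan (2023). Robustness implies privacy in statistical estimation. *STOC*.
- Kamath, Li, Singhal, Ullman (2019). Privately learning high-dimensional distributions. arXiv:1805.00216.
- Karwa, Vadhan (2018). Finite sample differentially private confidence intervals. *ITCS*.
- Li, Wang, Cheng (2023). Statistical theory of differentially private marginal-based data synthesis algorithms. arXiv:2301.08844.
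- McSherry, Talwar (2007). Mechanism design via differential privacy. *FOCS*.
- Raskhodnikova, Sivakumar, Smith, Swanberg (2021). Differentially private sampling from distributions. *NeurIPS*; arXiv:2211.08193.
- Xu, Sun, Cheng (2023). Utility theory of synthetic data generation. arXiv:2305.10015.
- Zhang, Cormode, Procopiuc, Srivastava, Xiao (2017). PrivBayes: Private data release via Bayesian networks. *ACM TODS*.
- Zhou et al. (2024). Bounding the excess risk for linear models trained on marginal-preserving, differentially-private, synthetic data. arXiv:2402.04375.

## Appendix A. Proof of Theorem 4.1

In all upper bounds $n\gamma\ge1$, so $|A|\le nd$. Call $D$ *regular* if all cell counts are at least $n\gamma/2$ and $\bar P(a)\le6N_a/n$ for all $a$.

**Lemma A.1.** *Under Assumption 3.1 with $n\gamma\ge C\Lambda$, we have $\mathbb E\|\bar P-P\|_\ell\le2\mathcal R_{\lfloor n/2\rfloor}+Cn^{-2}$. Moreover, $D$ is regular with probability at least $1-Cn^{-2}$.*

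*Proof.* For $a=(i,\pi)$, start stack $a$ with the $N_a$ observed bits $x_i^j$ having context $a$, in uniformly random order. Continue with fresh bits of mean $\theta_a$. Given the first $i-1$ columns of $D$ and the earlier stacks, the stacks of vertex $i$ consist of independent bits with means $\theta_a$. Hence all bits are independent.

Apply Lemma 6.1 with $\mathcal G=\sigma(D)$, $\vartheta=\bar\theta$, $M_a=N_a$ and $\mu_a=3nP(a)/4$. Chernoff bounds give
$$\mathbb E\Phi(\bar P)\le\mathbb E\Phi(P^{(\lfloor n/2\rfloor)})+4|A|\eta.$$
The choice $\Phi(Q)=\|Q-P\|_\ell$ proves the first claim.

For $\Phi(Q)=(Q(a)-2P(a))_+$, the right side is at most $5|A|\eta$. Thus $\Pr[\bar P(a)>3P(a)]\le5|A|\eta/\gamma$. Also, each cell count is at least half its mean except with probability $\eta$. A union bound proves the second claim. ∎

**Lemma A.2.** *Let $\theta$ be any table with $V_a=\theta_a(1-\theta_a)>0$. Let $\hat\theta_a\in[0,1]$ be independent, with $|\mathbb E\hat\theta_a-\theta_a|=O(\eta)$ and $\Pr[|\hat\theta_a-\theta_a|>r_a]=O(\eta)$. If*
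$$r_a^2\big(6mP_\theta(a)+2\Lambda/V_a\big)\le V_a/64\quad\text{for all }a,\tag{6}$$
*then $\mathbb E\|P_{\hat\theta}-P_\theta\|_\ell\le2\mathcal R_m+O(|A|\eta)$.*

*Proof.* Let $\xi_a$ be $[\hat\theta_a-\theta_a]_{r_a}$ minus its mean, and put $M_a=\lceil6mP_\theta(a)+\Lambda/V_a\rceil$. By (6),
$$|\xi_a|\le2r_a\le\tfrac14\sqrt{V_a/M_a}\le V_a,$$
so $\vartheta=\theta+\xi$ is a table. Since $\mathbb E|\hat\theta_a-\vartheta_a|=O(\eta)$, by (1) it suffices to treat $P_\vartheta$.

Fix $a$ and drop it from the notation. Let $\nu$ be the law of $M$ independent bits of mean $\theta$, and let $X$ be their average minus $\theta$. Since $MV\ge1$, we have $\nu X^2=V/M$ and $\nu X^4\le4V^2/M^2$. Hölder's inequality gives $\nu|X|\ge\frac12\sqrt{V/M}$. Put
$$\psi=\tfrac12\big(\operatorname{sign}X-\nu(\operatorname{sign}X)\big),\qquad \kappa=\nu(X\psi)=\tfrac12\nu|X|.$$
Then $|\psi|\le1$, $\nu\psi=0$ and $|\xi|\le\kappa$. So $(1+\xi\psi/\kappa)\nu$ is a probability law.

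Given $\xi$, draw the first $M$ bits of the stack from this law. Since $\psi$ is symmetric in the bits, each has conditional mean $\theta+\xi$. Since $\mathbb E\xi=0$, their unconditional law is $\nu$. Continue the stack with fresh bits of mean $\theta$.

Do this independently for all $a$, and apply Lemma 6.1 with $\mathcal G=\sigma(\xi)$ and $\mu_a=M_a$. The Chernoff bound gives $\Pr[\mathrm{Bin}(m,P_\theta(a))>M_a]\le2^{-M_a}\le\eta$, because $M_a\ge6mP_\theta(a)$ and $M_a\ge4\Lambda$. ∎

**Corollary A.3.** *Let $D$ be regular, $n\gamma\ge CB\sqrt\Lambda$ and $m\le c\gamma n^2/B^2$. Then (6) holds for the table $\bar\theta$ with $r_a=B/N_a$.*

*Proof.* Here $N_aV_a=N_{a0}N_{a1}/N_a\ge n\gamma/4$. The left side of (6), divided by $V_a$, is at most $144mB^2/(\gamma n^2)+32B^2\Lambda/(n\gamma)^2$. ∎

*Proof of Theorem 4.1.* For a smooth compactly supported $\varphi$ and $Z\sim\mathrm{Lap}(b)$, integration by parts gives
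$$\mathbb E(\varphi-b^2\varphi'')(t+Z)=\varphi(t)\tag{7}$$
(Calmon et al., 2025, Theorem 10). Let $\mathcal D=(1-b^2\partial_0^2)(1-b^2\partial_1^2)$ and $g=u_1/s$. We have
$$(\partial_0^2+\partial_1^2)g=\frac{2(u_1-u_0)}{s^3},\qquad \partial_0^2\partial_1^2g=\frac{12(u_1-u_0)}{s^5},\tag{8}$$
so $h=\mathcal Dg$.

Fix a regular $D$ and a context $a$. Take a smooth cutoff $\chi$ equal to one on the square of half-side $N_a/8$ about $(N_{a0},N_{a1})$, and supported in the square of half-side $N_a/4$. It can be chosen so that derivatives of $\chi g$ of order $j\le4$ are $O(N_a^{-j})$. Thus $|\mathcal D(\chi g)|\le C$. By (7) in each variable, its mean at the noisy counts is exactly $\bar\theta_a$.

With probability at least $1-2\eta$, both noises have size at most $b\Lambda$. On this event, $\mathcal D(\chi g)=h$ and $|h-\bar\theta_a|\le B/N_a$ for some $B=O(b\Lambda)$. No clipping occurs, because both counts exceed $B$. Hence $|\mathbb E[\hat\theta_a\mid D]-\bar\theta_a|=O(\eta)$.

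The entries are independent given $D$. Lemma A.2 and Corollary A.3 yield
$$\mathbb E\big[\|Q-\bar P\|_\ell\mid D\big]\le2\mathcal R_m+Cn^{-2}.\tag{9}$$
Lemma A.1 and (4) now give (5). For the last assertion, the dataset is regular and $\bar P=P$, so (9) suffices. ∎

## Appendix B. Proofs of Proposition 6.2 and Theorem 4.2

**A good event.** Put $\rho=L/(8d)$ and $\tau=2L/(5d)$, so that $\tau\beta\ge1$. Let $\phi_j=\phi(x^j,\theta)$, evaluated at the true table. For $\sigma\in\{0,\pm1\}^n$, let $|\sigma|$ be its support size and $W_\sigma=\sum_j\sigma_j\phi_j$. Define
$$\Gamma=\sum_{\sigma\ne0}e^{-\tau L|\sigma|/10}\prod_a\cosh(\tau W_{\sigma,a}).$$
The product is the average of $e^{\tau\langle v,W_\sigma\rangle}$ over $v\in\{\pm1\}^A$. For fixed $v$, the variable $\langle v,\phi_j\rangle$ is a sum of $d$ martingale differences, each with conditional range of length one. Hoeffding's lemma and independence of the records give
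$$\mathbb E\Gamma\le\big(1+2e^{\tau^2d/8-\tau L/10}\big)^n-1=(1+2\eta^8)^n-1\le\eta^2.$$

Given $N_a$, the count $N_{a1}$ is binomial. A regular dataset has $N_a\ge n\gamma\ge d$. By Hoeffding's inequality, Markov's inequality and Lemma A.1, with probability at least $1-Cn^{-2}$,
$$D\text{ is regular},\qquad\|\bar\theta-\theta\|_\infty\le\rho,\qquad\Gamma\le\eta.$$

Fix such a dataset. Use the coordinates $t_a=N_a(\bar\theta_a-\vartheta_a)/\beta$, in which $\sum_j\phi(x^j,\vartheta)=\beta t$. Put $R_a=N_a\rho/\beta=N_a\epsilon/(32d)\ge2\Lambda$. If $v\in[-1,1]^A$ and $|v_at_a|\le R_a$ for all $a$, then $|v_a(\theta_a-\vartheta_a)|\le2\rho$. Hence
$$|\langle v,\phi(x^j,\vartheta)\rangle-\langle v,\phi_j\rangle|\le2d\rho=L/4.\tag{10}$$

Let $I=\int e^{-H}$. Since $|t|-\frac12\le H(t)\le t^2/2$, we have $I\ge\sqrt{2\pi}$ and $\Pr[|Z_a|>\Lambda]\le2\eta$.

**Step 1: the score at typical points.** Put $v^*_a=[t_a]_1$, the maximizer defining $H(t_a)$. Let $\mathcal T$ be the set of $t$ with $\|t\|_\infty\le\Lambda$ and $|\langle v^*,\phi_j\rangle|\le L/4$ for all $j$. The variables $[Z_a]_1$ are independent and symmetric, and $\|\phi_j\|_2^2\le d$. So
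$$\Pr[Z\notin\mathcal T]\le2|A|\eta+2ne^{-L^2/(32d)}\le C|A|\eta.$$

Let $t\in\mathcal T$. It corresponds to a table, because $\beta\Lambda\le n\gamma/2$. Also, (10) holds for every $v=v^*+u\in[-1,1]^A$. Use $[y]_L\le y+(|y|-L)_+$ and the strong concavity of $\langle v,t\rangle-\|v\|_2^2/2$. The objective in (3) is then at most
$$\beta\sum_aH(t_a)-\frac\beta2\|u\|_2^2+\sum_j\big(|\langle u,\phi_j\rangle|-L/2\big)_+.$$
The last sum equals $\max_\sigma(\langle u,W_\sigma\rangle-L|\sigma|/2)$.

The inequality $\log\cosh y\ge\frac25\min\{y^2,|y|\}$ gives, for $|u_a|\le2$ and real $W$,
$$u_aW-\frac\beta2u_a^2\le\min\Big\{\frac{W^2}{2\beta},2|W|\Big\}\le\frac5\tau\log\cosh(\tau W).$$
Since $\Gamma\le1$, every $\sigma$ satisfies $\sum_a\log\cosh(\tau W_{\sigma,a})\le\tau L|\sigma|/10$. Therefore $\langle u,W_\sigma\rangle-\frac\beta2\|u\|_2^2\le L|\sigma|/2$, and
$$F_D/\beta\le\sum_aH(t_a)\quad\text{on }\mathcal T.\tag{11}$$

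**Step 2: the normalizing constant.** Every table has $t\in[-n,n]^A$. On this cube, define
$$v_a=\begin{cases}[t_a]_1,&|t_a|\le R_a,\\ R_a/t_a,&|t_a|>R_a,\end{cases}\qquad H_a(t_a)=v_at_a-v_a^2/2.$$
The function $H_a$ is even. It equals $H$ on $[-R_a,R_a]$ and is at least $R_a-\frac12$ elsewhere. Thus $\int_{-n}^ne^{-H_a}\le I+2ne^{1/2-2\Lambda}\le(1+\eta)I$.

This $v$ satisfies (10). Substituting it into (3) and using $[y]_L\ge y-(|y|-L)_+$ gives
$$F_D/\beta\ge\sum_aH_a(t_a)-X/\beta,\qquad X=\max_\sigma\big(\langle v,W_\sigma\rangle-3L|\sigma|/4\big)\ge0.$$
Under the product density proportional to $e^{-\sum_aH_a}$ on the cube, the $v_a$ are independent, symmetric and bounded by one. Under this density,
$$\mathbb Ee^{X/\beta}\le\mathbb Ee^{\tau X}\le\sum_\sigma e^{-3\tau L|\sigma|/4}\prod_a\cosh(\tau W_{\sigma,a})\le1+\Gamma.$$
Consequently, $\int e^{-F_D/\beta}\,dt\le I^{|A|}(1+\eta)^{|A|+1}$.

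By (11), the output density on $\mathcal T$ is at least $(1+\eta)^{-|A|-1}$ times the density of $Z$. The two laws are therefore within TV distance $C|A|\eta$. Since $Z$ is symmetric, Proposition 6.2 follows. ∎

*Proof of Theorem 4.2.* On the good event, replace $\hat\theta_a$ by $\bar\theta_a+\beta Z_a/N_a$, clipped to $[0,1]$. This changes the expected error by $O(n^{-2})$. No clipping occurs when $|Z_a|\le\Lambda$, so the bias is $O(\eta)$ by symmetry. Lemma A.2 and Corollary A.3, with $B=\beta\Lambda=80\sqrt d\,\Lambda^{3/2}/\epsilon$, give (9). Lemma A.1 and (4) finish the proof. ∎

## Appendix C. Proofs of Theorems 5.1 and 5.2

Put $K=2^k$ and $d'=d-k\ge d/2$. The *pointer network* is complete on its first $k$ vertices, and these are the parents of each remaining vertex. Write $x=(z,y)$, where $z\in\{0,1\}^k$ is the *class* and $y\in\{0,1\}^{d'}$ lists the *leaves*. Any distribution whose leaves are independent given the class factorizes over this graph.

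### C.1 Three Lemmas

**Lemma C.1.** *If $|f|\le1$ and $\Pr[|Qf-Pf|\ge\alpha]\ge p>0$, then some linear task has $\mathbb EU\ge\alpha p/4$.*

*Proof.* After changing the sign of $f$ if needed, $Qf\ge Pf+\alpha$ with probability at least $p/2$. Take $g=(f-Pf-\alpha/2)/2$, which satisfies $|g|\le1$. On that event $Qg>0$ and $Pg=-\alpha/4$, so $U=\alpha/2$. ∎

**Lemma C.2.** *Fix a set $S$, and put $Q(\cdot\mid S)=0$ if $Q(S)=0$. Suppose that a random instance comes with a set $T\subset S$ such that always $P(T)\ge\max\{\mu,P(S)/2\}$. If $\mathbb EQ(T\mid S)\le1/8$, then some instance and linear task have $\mathbb EU\ge\mu/16$.*

*Proof.* Fix an instance with $\mathbb EQ(T\mid S)\le1/8$. For $f=\mathbf 1_T-\frac14\mathbf 1_S$, we have $Pf\ge\mu/2$. Markov's inequality gives $Qf\le0$ with probability at least $1/2$. Apply Lemma C.1. ∎

**Lemma C.3.** *For an $\epsilon$-DP generator, the output law under samples from $P$ is at most $e^{2n\epsilon\,\mathrm{TV}(P,P')}$ times the output law under samples from $P'$.*

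*For a post-processing on the pointer network, the factor $e^{6n\epsilon\omega/d}$ is also valid if $P$ and $P'$ have a coupling with equal classes and at most $\omega$ differing leaves in expectation.*

*Proof.* Change the law of one record at a time. Let $g(x)$ be the probability of a given output event when that record is $x$. Privacy gives $\max g\le e^\epsilon\min g$, so
$$Pg-P'g\le\mathrm{TV}(P,P')(\max g-\min g)\le2\epsilon\,\mathrm{TV}(P,P')\,P'g.$$
For the second claim, changing $j$ leaves moves the counts by $2j$ in $L^1$. Hence
$$g(x)-g(x')\le(e^{\epsilon j/d}-1)g(x')\le6\epsilon(j/d)P'g.$$
Average over the coupling. In both cases, multiply the $n$ resulting factors. ∎

### C.2 Proof of Theorem 5.2

**(i)** Put $p=\min\{1/K,d/(256n\epsilon)\}$. Give each nonzero class probability $p$, and give class zero the remaining mass. For independent fair signs $s_{z,i}$, let leaf $i$ have mean $\frac12+\frac14s_{z,i}$ in class $z$. All cells are at least $p/4$.

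Let $S=\{z\ne0\}$. Let $T\subset S$ consist of the points with $2y_i-1=s_{z,i}$ for at least $5d'/8$ leaves. Hoeffding's inequality gives $P(T)\ge P(S)/2\ge Kp/4$.

For a fixed $x=(z,y)\in S$, the event $x\in T$ depends only on the signs of class $z$. It has probability at most $e^{-d/64}$. Changing those signs changes $P$ by at most $p$ in TV distance. By Lemma C.3, it changes the conditional mean of $Q(x\mid S)$ by at most a factor $e^{d/128}$. Therefore
$$\mathbb E\big[\mathbf 1_{x\in T}\,Q(x\mid S)\big]\le e^{-d/64}e^{d/128}\,\mathbb EQ(x\mid S).\tag{12}$$
Summing over $x$ gives $\mathbb EQ(T\mid S)\le e^{-d/128}\le1/8$. Lemma C.2 gives error at least $Kp/64$.

**(ii)** Make the class uniform, and put
$$q=\min\Big\{\frac14,\frac{Kd}{12n\epsilon}\Big\},\qquad r=\Big\lfloor\min\Big\{\frac{d'}{32},\frac1{4q}\Big\}\Big\rfloor\ge1.$$
Fix $r$ disjoint blocks of 32 leaves. Independently for each class and block, choose one leaf uniformly. Give it mean $q$, and give the other 31 mean $q/32$. Leaves outside the blocks are fair. All cells are at least $q/(32K)\ge\gamma$.

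Let $S$ be the event that exactly one of the $32r$ leaves equals one. Let $T\subset S$ require this leaf to be chosen for the record's class. In each class, all $32r$ leaves vanish with probability at least $1-2rq\ge1/2$. A chosen leaf has odds at least $q$, and at least 32 times the odds of an unchosen one. Hence $P(T)\ge rq/2$ and $P(T)\ge P(S)/2$.

For fixed $x\in S$, the event $x\in T$ depends on one choice and has probability $1/32$. Changing that choice allows $\omega=2q/K$ in Lemma C.3, which gives a factor at most $e$. As in (12), $\mathbb EQ(T\mid S)\le e/32\le1/8$. Lemma C.2 gives error at least $rq/32\ge c\min\{1,Kd^2/(n\epsilon)\}$.

**(iii)** Let $e_j$ consist of $j$ zeros followed by $d-j$ ones. Every distribution on $\{e_0,\dots,e_d\}$ factorizes over the path: a one determines the next bit, and a zero determines all earlier bits. Put
$$M=\min\{n,\lfloor d/(32\epsilon)\rfloor\},\qquad r=\min\{\lfloor d/32\rfloor,\lfloor n/M\rfloor\}.$$
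Split $S=\{e_1,\dots,e_{32r}\}$ into consecutive blocks of 32. Let $T$ contain one independent uniform point from each block. The dataset has $M$ copies of each point of $T$, and its other records are $e_0$. Thus $P(T)=P(S)=rM/n$.

Changing one choice affects the marginals of at most 32 vertices. It moves the counts by at most $64M\le b$ in $L^1$, so the output law changes by at most a factor $e$. Again $\mathbb EQ(T\mid S)\le e/32$. Lemma C.2 applies with $\mu=rM/n\ge c\min\{1,d^2/(n\epsilon)\}$. ∎

### C.3 Proof of Theorem 5.1

**The sampling term.** Let all bits be independent and fair, except that the last has mean $\frac12\pm\frac1{4\sqrt n}$. By Pinsker's inequality, each dataset law is within $3/8$ of uniform in TV distance. So, for $f(x)=x_d$, one of the two instances has $|Qf-Pf|\ge1/(4\sqrt n)$ with probability at least $1/8$. Lemma C.1 gives error at least $c/\sqrt n$.

**The privacy term.** If $n\epsilon\le Kd/256$, the construction in C.2(i) has $p=1/K$. Its cells are at least $2^{-k-2}$ and its error is at least $1/64$.

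Otherwise, put $\Delta=K\sqrt d/(1024n\epsilon)$ for (i), and $\Delta=Kd/(1024n\epsilon)$ for (ii). In both cases $\Delta\le1/4$. Let $P_s$ have a uniform class and leaf means $\frac12+\Delta s_{z,i}$, for independent fair signs $s_{z,i}$. Its cells are at least $2^{-k-2}$.

Guess $s_{z,i}=1$ if $Q(z,y_i=1)\ge1/(2K)$, and guess $-1$ otherwise. If the data were uniform and independent of $s$, at least three quarters of the guesses would be right with probability at most $e^{-Kd/16}$.

By (1), $P_s$ is within $2\Delta\sqrt d$ of uniform in TV distance. It also has a coupling with the uniform law with $\omega=d\Delta$. In the respective cases, Lemma C.3 gives a factor at most $e^{Kd/128}$. Under $P_s$, at least a quarter of the guesses are therefore wrong with probability at least $1/2$.

Put $E_{z,i}=(Q-P_s)(z,y_i=1)$. A wrong guess implies $|E_{z,i}|\ge\Delta/K$. When a quarter of the guesses are wrong, at least one eighth of the leaves have at least $K/8$ wrong guesses. Each such leaf has $\sum_zE_{z,i}^2\ge\Delta^2/(8K)$.

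Choose $i$ uniformly, and put $f(z,y)=\sigma_zy_i$ for independent fair signs $\sigma_z$. Then $Qf-P_sf=\sum_z\sigma_zE_{z,i}$. By the Paley–Zygmund inequality, its absolute value is at least half its standard deviation over $\sigma$ with probability at least $3/16$. Altogether,
$$\Pr\big[|Qf-P_sf|\ge\Delta/(6\sqrt K)\big]\ge3/256.$$
This holds for some fixed $(s,i,\sigma)$. Lemma C.1 gives error at least $c\Delta/\sqrt K$, which is the claimed privacy term. ∎

## Appendix D. Proof of Theorem 4.3

Suppose that both counts of a context are at least $c_0n$. The normalization rule is bounded, and near the true counts its derivatives of order $j\le3$ are $O(n^{-j})$. For any noise vector $Z$, it therefore differs from its quadratic Taylor polynomial by $O(\|Z\|^3/n^3)$, and from $\bar\theta_a$ by $O(\|Z\|/n)$. By (8), with constants depending on $c_0$,
$$\mathbb E[\hat\theta_a\mid D]=\bar\theta_a+\frac{2b^2(N_{a1}-N_{a0})}{N_a^3}+O\Big(\frac{b^3}{n^3}\Big),\qquad 
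\mathbb E[(\hat\theta_a-\bar\theta_a)^2\mid D]=O\Big(\frac{b^2}{n^2}\Big).\tag{13}$$

**Upper bound.** Here constants depend on $\gamma$. Fix a regular $D$, and put $\theta'_a=\mathbb E[\hat\theta_a\mid D]$. By (13), $|\theta'_a-\bar\theta_a|\le Cb^2/n^2$, so $\theta'_a\in[\gamma/4,1-\gamma/4]$. Then (1) gives $\mathrm{TV}(P_{\theta'},\bar P)\le C\sqrt d\,b^2/n^2$.

Apply Lemma A.2 at the table $\theta'$, with $r_a=Cb\Lambda/n$ and $m=\lfloor cn^2/(b\Lambda)^2\rfloor$. For linear tasks, it gives $\mathbb E[\|Q-P_{\theta'}\|_\ell\mid D]\le Cb\Lambda/n$. Lemma A.1 and (4) finish the proof.

**Lower bound.** Theorem 5.1(ii) with $k=1$ gives the first two terms. It also settles the case where $b/n$ exceeds a small constant, so assume that $b/n$ is small.

Take $J=\lfloor d/2\rfloor$ disjoint edges. Let all bits be independent, with mean $1/4$ for the children and $1/2$ otherwise. All cells are at least $1/8$. Under $Q$, the children are independent with means $q_1,\dots,q_J$. As functions of the data and noise, these means are independent and identically distributed.

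For one edge, condition on the parent column. Except with probability $O(e^{-cn})$, both child contexts have $N_a\ge n/3$. Their cell counts then exceed $n/20$ except with probability $O(e^{-cn})$. By (13), each child entry has conditional mean
$$\frac14-\frac{b^2}{N_a^2}+O(b^3/n^3).$$
The mean $q_j$ is a convex combination of the two child entries. Given the parent column, its weights are independent of those entries. Hence $\bar q=\mathbb Eq_j$ satisfies
$$\frac14-\bar q\asymp\frac{b^2}{n^2},\qquad\operatorname{Var}q_j\le C\Big(\frac1n+\frac{b^2}{n^2}\Big).$$

Under the mean distribution $\mathbb EQ$, the children are independent with mean $\bar q$. We use the standard estimate
$$\mathrm{TV}\big(\mathrm{Bin}(J,\tfrac14),\mathrm{Bin}(J,\bar q)\big)\ge c\min\{1,\sqrt J\,|\tfrac14-\bar q|\}.$$
It provides an indicator $f$ of the children with
$$\alpha:=|\mathbb EQf-Pf|\ge c\min\{1,\sqrt d\,b^2/n^2\}.$$

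Expand $f$ in the orthonormal product basis of the $\mathrm{Bernoulli}(\bar q)$ law, and put $\lambda=\operatorname{Var}(q_1)/(\bar q(1-\bar q))\le1$. Independence gives
$$\operatorname{Var}(Qf)=\sum_{S\ne\emptyset}\hat f(S)^2\lambda^{|S|}\le\lambda\le C\Big(\frac1n+\frac{b^2}{n^2}\Big).$$
If $\alpha\ge C(n^{-1/2}+b/n)$, Chebyshev's inequality and Lemma C.1 give error at least $c\alpha$. Otherwise, the first two terms already give that bound. Substituting $b=2d/\epsilon$ completes the proof. ∎
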